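# Ordered Edge Detection for Fitting Mixtures with a Guaranteed Identifiability Margin

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convex Analysis of Mixtures (CAM) detects the lateral edges of a data cone by deleting, one at a time, each ray that lies within an angle $\tau$ of the cone of the rays still present. The survivors are separated by a margin $\tau$. They need not explain the data, because a ray that justified one deletion may be deleted in turn. We ask whether every dataset admits a mixing matrix with margin $\tau$ and fitting error $O(\tau)$. The answer is yes for all data lying in a half-space, with an absolute constant, and the matrix can be computed efficiently. With its usual random order, CAM's detector has worst-case error of order $\tau\log J$ on $J$ rays. Changing only the order gives error $(4+o(1))\tau$ for narrow cones, and at most $(27/4+o(1))\tau$ for every pointed cone, as $\tau\to0$. In any normed space, every finite set has a subset whose points are each more than $t$ from the convex hull of the others and whose hull is within $4t$ of the whole set. We also prove that no subset selection method can guarantee the factor $2$, and that for nearly non-pointed cones a small perturbation of the rays is both necessary and sufficient.

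## I. INTRODUCTION

Geometric methods for blind source separation read the model $\mathbf X=\mathbf{AS}$, $\mathbf S\ge0$, as a statement about cones: the observations lie in the cone generated by the columns of $\mathbf A$. Zhu, Wang, Miller and Wang [1] characterized when edge detection identifies these columns from well-grounded sources. Their condition (A3) forbids any column to be a non-negative or a non-positive combination of the rest. It does not require linear independence, so it also covers problems with more sources than mixtures.

Under noise, (A3) is useful only if it holds with a margin. The under-determined simulations of [1] impose a margin of $\pi/7$ on the true matrix, and the edge detector of [1] imposes a margin $\tau$ on the estimate. Margins are likewise the main hypothesis of the recovery theorems for near-separable non-negative matrix factorization [2]–[4] and for latent polytopes [5]. A second line of work assumes no generative model. It approximates an arbitrary convex or conic hull by a small subset of the data, typically by adding far points greedily [6], [7].

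These results leave a basic question open. First, the recovery theorems assume that a well-separated matrix fits the data, and are silent otherwise. Second, greedy approximation controls the fit but not the margin, since later points can make earlier ones almost redundant. Third, CAM's detector controls the margin but not the fit, since the errors of successive deletions add up. We therefore ask:

*Can every dataset be fitted, to within a constant multiple of $\tau$, by a matrix that satisfies (A3) with margin $\tau$?*

For ordinary distances the analogous statement is immediate, because a maximal separated set is a net. For cones that argument fails. A distant ray may be impossible to add because it would destroy the margins of others.

We show that the answer is nevertheless yes, with a constant independent of the numbers of mixtures, sources and data points. To our knowledge, no such guarantee was previously available, even as an existence statement. The construction is CAM's own detector, run in a particular order. Section II states the theory, Section III gives the algorithm, and Section IV presents examples that limit what any method can achieve. Proofs are in the Appendix.

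## II. THEORY AND METHODS

### A. Assumptions and Definitions

Let $R$ be a set of $J$ unit vectors in $\mathbb R^M$, called rays. They may be normalized observations or the sector central rays of [1]. For a finite set $S$, let $\mathcal C\{S\}$ be its set of non-negative combinations, with $\mathcal C\{\emptyset\}=\{0\}$. Let $d(r,S)$ be the Euclidean distance from $r$ to $\mathcal C\{S\}$. The projection angle of a ray is $\theta(r,S)=\arcsin d(r,S)$. Throughout, $0<\tau<\pi/2$ and $\sigma=\sin\tau$.

**Definition 1.** A set $Q$ of rays is *$\tau$-separated* if $\theta(q,Q\setminus\{q\})>\tau$ for every $q\in Q$. Its *fitting error* is
$$E(Q)=\max_{r\in R}\theta(r,Q).$$

**Definition 2.** The *detector* [1, Section III-C] tests each ray of $R$ once, in a given order. It deletes the tested ray if its angle to the cone of the other rays still present is at most $\tau$.

The output is always $\tau$-separated, because a surviving ray passed its test against a superset of the other survivors.

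We use two assumptions. Both refer to a unit vector $\gamma$, the *axis*, and to the *height* $h(r)=\gamma^Tr$.

(*B*1) (Half-space) $h(r)\ge0$ for all $r\in R$.

(*B*2) (Pointedness) $h(r)\ge\delta>0$ for all $r\in R$.

Non-negative data satisfy (*B*2) with $\delta=M^{-1/2}$. By Gordan's theorem, noise-free mixtures of non-negative sources satisfy it for some $\delta>0$ whenever (A3) holds.

Under (*B*2), each ray is at distance at least $\delta$ from every non-positive combination of rays. If $\delta>\sigma$, a $\tau$-separated subset therefore satisfies both halves of (A3) with margin $\tau$.

The first lemma tracks errors through substitutions. The second transfers examples from convex hulls to cones (see Appendix A).

**Lemma 1.** Suppose that (*B*2) holds and $r=\sum_{u\in R}\lambda_uu+\zeta$ with all $\lambda_u\ge0$. Then, for every finite set $Q$,
$$\sum_u\lambda_uh(u)\le h(r)+\|\zeta\|,\qquad d(r,Q)\le\|\zeta\|+\sum_u\lambda_ud(u,Q).$$

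**Lemma 2.** Let $P\subset\mathbb R^{M-1}$ be finite and let $t>0$. Let $x^\tau$ be the unit vector along $(1,\tau x/t)$. For every $x\in P$ and non-empty $S\subseteq P$,
$$\lim_{\tau\to0}\frac{\theta(x^\tau,S^\tau)}{\tau}=\frac{\operatorname{dist}(x,\operatorname{conv}S)}{t}.$$
After one fixed rotation, these rays have positive entries for all small $\tau$, and they satisfy (*B*2) with $\delta\to1$.

### B. Accumulation of Error

In CAM the rays are indexed by the random initialization of the clustering step. Ties aside, that step commutes with relabelling, so the detector receives the rays in uniformly random order.

**Theorem 1 (Error of the unordered detector).**

(i) If $(J-1)\tau<\pi/2$, there are $J$ non-negative rays in $\mathbb R^2$ and an order for which the output has $E=(J-1)\tau$.

(ii) Suppose that (*B*2) holds, the order is uniformly random, and $0<\beta<1$. With probability at least $1-\beta$,
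$$\sin E\le\exp\!\Big(\frac\sigma\delta\log_2\frac{J(J+1)}\beta\Big)-1 .$$

(iii) Let $\ell\ge2$ be an integer and $J\ge\ell\,2^{2\ell+1}$. For all sufficiently small $\tau$ there are $J$ positive rays in $\mathbb R^3$ on which a uniformly random order gives $E\ge(\ell-1)\tau$ with probability at least $1-e^{-\ell}$.

See Appendix B for the proof. In (iii) one can take $\ell=(\tfrac12-o(1))\log_2J$. For fixed $\delta$ and small $\tau$, the worst-case error of the randomly ordered detector is thus $\Theta(\tau\log J)$, already with three mixtures.

### C. Compatibility of Margin and Fit

The remedy is easiest to see for convex hulls. A list $p_1,\dots,p_J$ of a finite set is *farthest-first* if each $p_i$, $i\ge2$, is an unlisted point farthest from $\operatorname{conv}\{p_1,\dots,p_{i-1}\}$. The distance to the empty set is infinite.

**Theorem 2 (Convex hulls).** Let $P$ be a non-empty finite subset of a real normed space, and let $t>0$. Test its points in the reverse of a farthest-first list, deleting a point if it is within $t$ of the convex hull of the other points still present. The output $Q$ satisfies
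$$\operatorname{dist}(q,\operatorname{conv}(Q\setminus\{q\}))>t\quad(q\in Q),\qquad \operatorname{dist}(p,\operatorname{conv}Q)\le4t\quad(p\in P).$$
For this order, the constant $4$ cannot be lowered in general.

The proof is in Appendix C. Its key step concerns a point that was at distance at least $2t$ from the hull of its predecessors when it was listed. A combination that justifies deleting this point can put at most half of its weight on those predecessors. The remaining weight is on points that have already survived their tests, so the errors form a geometric series.

In the $\ell_1$ norm, Theorem 2 says that *every* column-stochastic matrix is near-separable, with column errors at most $4t$, around a submatrix that is $t$-robustly simplicial in the sense of [2].

Cones are harder, because the weights no longer sum to one. Passing to the section $h=1$ costs a factor $1/\delta$, which is $\sqrt M$ for general non-negative data. We avoid this loss by treating rays of different heights separately.

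**Definition 3.** Suppose that (*B*2) holds and $R$ is partitioned into *layers*, to be processed one after another. When a layer $L$ is reached, its *background* $B$ is the set of rays outside $L$ that are still present. List $L$ as $u_1,\dots,u_n$, where $u_i$ maximizes
$$\frac{d(u,B\cup\{u_1,\dots,u_{i-1}\})}{h(u)}\tag{1}$$
over the unlisted $u\in L$. Then apply the detector's test to $u_n,\dots,u_1$, in this order. We call this procedure the *ordered detector*.

For its final output $Q$, put $\varepsilon(r)=d(r,Q)/h(r)$.

**Lemma 3.** Suppose that $\sigma/h(u)\le a$ on a layer $L$. Let $x>1$ satisfy $xa<1$, and let $F\ge xa/(x-1)$. If $\varepsilon\le F$ on the background of $L$, then
$$\varepsilon(u)\le\frac{xa+F}{1-xa}\qquad(u\in L).$$

**Theorem 3 (Pointed cones).** Suppose that (*B*2) holds.

(i) If $\delta>2\sigma$, the ordered detector with the single layer $R$ gives
$$\sin E\le\frac{4\sigma}{\delta-2\sigma}.$$
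This order does not depend on $\tau$.

(ii) If $\delta>3\sigma$, the ordered detector with the layers
$$L_k=\{r\in R:(3/2)^k\delta\le h(r)<(3/2)^{k+1}\delta\},\tag{2}$$
processed in the order $k=0,1,2,\dots$, gives
$$\sin E\le\frac{27}{4}\cdot\frac{\sigma}{1-3\sigma/\delta}.$$
For a ray of height exactly $\delta$, the factor $27/4$ in the bound on $d(r,Q)$ improves to $9/2$.

Tilting the lowest rays toward the axis removes the dependence on $\delta$ and answers our question.

**Theorem 4 (Unconditional fit with margin).** Suppose that (*B*1) holds and $15\sigma<1$. The algorithm of Section III returns a $\tau$-separated set $Q$ with
$$\sin E(Q)\le15\sin\tau .$$
Every ray of $Q$ has height at least $6\sigma$ and lies within the angle $\arcsin(6\sigma)$ of a ray of $R$.

See Appendices D and E for the proofs of Lemma 3 and Theorems 3 and 4.

## III. ORDERED EDGE DETECTION ALGORITHM

The input is $R$, $\tau$ and an axis $\gamma$ satisfying (*B*1).

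**Ordered Edge Detection Algorithm**

(1) Set $\delta=6\sigma$. Rotate each ray of height below $\delta$ toward $\gamma$, in the plane they span, until its height is $\delta$. Merge duplicates.

(2) Partition the resulting rays into the layers of Equation (2).

(3) Process the layers from lowest to highest, as in Definition 3.

(4) Take the survivors as the columns of $\widehat{\mathbf A}$, and obtain $\widehat{\mathbf S}$ by non-negative least squares.

### A. Data Preprocessing

For non-negative data one may take $\gamma=M^{-1/2}(1,\dots,1)^T$. A tilted ray is a non-negative combination of the original ray and $\gamma$, so $\widehat{\mathbf A}$ is then non-negative.

Applying the algorithm to the normalized non-zero columns of any non-negative $\mathbf X$ therefore gives non-negative factors with
$$\|\mathbf x_n-\widehat{\mathbf A}\hat{\mathbf s}_n\|\le15\sin\tau\,\|\mathbf x_n\|\quad\text{for every }n,$$
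where $\widehat{\mathbf A}$ satisfies (A3) with margin $\tau$.

### B. Ordering and Detection

Forming the lists takes at most $J(J+1)/2$ projections onto cones, and the tests take at most $J$ more. Each projection is a non-negative least squares problem of the kind that CAM already solves. The number of sources is not an input.

## IV. EXAMPLES AND RESULTS

This section uses exact constructions in place of numerical experiments.

### A. Comparison with Forward Selection

Consider the planar points $(\pm1,0)$, $(0,1)$ and $(\pm\frac12,1-\xi)$, where $0<\xi<0.1$. Farthest-first selection, started at $(-1,0)$ and run to accuracy $1/4$, takes $(1,0)$, then $(0,1)$, and then both remaining points. The margin of $(0,1)$ is $\xi$, which is arbitrarily small. The reverse pass is therefore needed.

TABLE I. WORST-CASE BEHAVIOR FOR NARROW CONES ($\delta\to1$) AND SMALL $\tau$

| Method | Margin | Fitting error |
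|---|---|---|
| Forward selection to accuracy $\tau$ | can be arbitrarily small | at most $\tau$ |
| Detector, arbitrary order | above $\tau$ | can reach $(J-1)\tau$ |
| Detector, random order | above $\tau$ | $\Theta(\tau\log J)$ |
| Ordered detector, one layer | above $\tau$ | at most $(4+o(1))\tau$ |
| Best $\tau$-separated subset | above $\tau$ | can exceed $2.03\,\tau$ |

### B. A Lower Bound for All Subset Methods

Every finite directed graph has an independent set that each vertex can reach in at most two steps [8]. If an arc is read as "is made redundant by", this suggests that the best constant should be $2$. Redundancy caused by mixtures of several rays makes it strictly larger.

**Theorem 5 (The factor 2 is unattainable).** For all sufficiently small $\tau$ there are $36$ positive rays such that every $\tau$-separated subset has $E>2.03\,\tau$.

### C. Necessity of Tilting

Theorem 3(ii) requires $\delta$ to exceed a constant multiple of $\sigma$. Some condition of this form is necessary for any method that returns a subset of the data.

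**Theorem 6 (Nearly non-pointed cones).** Let $\tau\le\pi/4$ and $0<\delta\le\sigma/5$. There are six rays in $\mathbb R^4$ satisfying (*B*2) such that every $\tau$-separated subset has
$$E\ge\arctan\frac{\sigma^2}{5\delta}.$$

As $\delta\to0$ this error tends to $90^\circ$, however small $\tau$ is. Theorem 4 still fits the same rays to within $O(\tau)$. See Appendices F and G for the proofs of Theorems 5 and 6.

## V. CONCLUSION AND DISCUSSION

An identifiability margin and a good fit can always be obtained together, at the cost of an absolute constant. The logarithmic loss of CAM's detector comes entirely from the order of its tests. The loss is negligible at the default $\tau=0.001$ with a few dozen sectors. It becomes relevant when $\tau$ is raised to the noise level or the detector is applied to many unclustered points.

Several ingredients come from earlier work. Farthest-first traversal is due to Gonzalez [9], and it was applied to convex and conic hulls in [6], [7]. Selection by a residual divided by a linear height appears in XRAY [10]. A forward pass followed by a backward pass is the scheme of Chvátal and Lovász [8], whose theorem is the closest combinatorial relative of Theorem 2. The exponential moment in Theorem 1(ii) is the standard one for records and random recursive trees [11]. What we add is the bound on the weight that a deletion can place on untested rays, the layering that makes the constant independent of the cone's aperture, and the lower bounds.

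Two limitations should be noted. First, the best constant for arbitrary subset methods is not determined. For convex hulls and narrow cones it lies between $2.03$ and $4$. Second, our theorems concern margin and fit. They do not assert that the number of survivors equals the number of true sources. Such a conclusion needs assumptions on the noise, as in [2]–[5].

## APPENDIX

### A. Proofs of Lemmas 1 and 2

The first inequality of Lemma 1 follows by taking the inner product with $\gamma$. The second holds because distance to a convex cone is subadditive, positively homogeneous, and at most the norm.

For Lemma 2, the non-zero vectors of $\mathcal C\{S^\tau\}$ are the positive multiples of $y^\tau$ with $y\in\operatorname{conv}S$. Uniformly on $\operatorname{conv}P$, we have $y^\tau=(1,\tau y/t)+O(\tau^2)$. Hence the angle between $x^\tau$ and $y^\tau$ is $\tau\|x-y\|/t+O(\tau^2)$, and minimizing over $y$ gives the limit. All the rays converge to the first coordinate vector, which can be rotated to $M^{-1/2}(1,\dots,1)^T$. ∎

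### B. Proof of Theorem 1

*Part (i).* Test $(\cos j\tau,\sin j\tau)$ for $j=0,\dots,J-1$, in this order. Each ray but the last is within $\tau$ of its successor and is deleted.

*Part (ii).* Fix $r\in R$. Let $S_i$ be the set present after $i$ tests, and put $Z_i=1+d(r,S_i)/h(r)$, so that $Z_0=1$. Before test $i$, choose as a function of the past a representation
$$r=\sum_{u\in S_{i-1}}\lambda_uu+\zeta,\qquad\lambda_u\ge0,\quad\|\zeta\|=d(r,S_{i-1}).$$
Put $\pi_u=\lambda_uh(u)/(h(r)Z_{i-1})$. Lemma 1 gives $\sum_u\pi_u\le1$.

Let $v$ be the ray tested at step $i$, and put $Y_i=\pi_v$. If $v$ survives, then $Z_i=Z_{i-1}$. If it is deleted, Lemma 1 gives $d(r,S_i)\le\|\zeta\|+\lambda_v\sigma$. In both cases $Z_i\le Z_{i-1}(1+\sigma Y_i/\delta)$. Therefore
$$d(r,S_J)\le Z_J-1\le\exp\Big(\frac\sigma\delta\sum_iY_i\Big)-1.$$

Given the past, $v$ is uniform among the $J-i+1$ untested rays. Since $2^y\le1+y$ on $[0,1]$, the conditional mean of $2^{Y_i}$ is at most $1+1/(J-i+1)$. The mean of $2^{\sum_iY_i}$ is thus at most $\prod_{m=1}^J(1+1/m)=J+1$. By Markov's inequality, $\sum_iY_i>\log_2(J(J+1)/\beta)$ has probability at most $\beta/J$. A union bound over $r$ completes the proof.

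*Part (iii).* Take $N=\ell2^\ell$ equally spaced unit vectors $n_1,\dots,n_N$ in the plane. Choose $\rho>\ell+2$ with $\rho\cos(2\pi/N)\le\rho-\ell$. For each $c$, form a spoke consisting of groups $0,\dots,\ell$. Group $0$ is the tip $\rho n_c$. For $i\ge1$, group $i$ consists of $2^i$ distinct points $(\rho-s)n_c$ with $i\le s\le i+1/(2\ell)$. This uses fewer than $\ell2^{2\ell+1}$ points. Add points of the unit disk to reach $J$, and apply Lemma 2 with $t=1+1/\ell$.

On a given spoke, let $A_i$ be the event that the last point tested among groups $0,\dots,i$ belongs to group $i$. Its probability is $2^i/(2^{i+1}-1)>1/2$. It is independent of the relative order of groups $0,\dots,i-1$, which determines $A_1,\dots,A_{i-1}$. So $A_1\cap\dots\cap A_\ell$ has probability at least $2^{-\ell}$. The relative orders on different spokes are independent. Hence this intersection occurs on some spoke $c$ with probability at least $1-(1-2^{-\ell})^N\ge1-e^{-\ell}$.

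On that spoke, every point of a group $i<\ell$ is tested while a point of group $i+1$ is still untested. Their distance is at most $1+1/(2\ell)<t$, so the tested ray is deleted when $\tau$ is small. All surviving points $x$ then satisfy $n_c^Tx\le\rho-\ell$, and the tip is at distance at least $\ell$ from their hull. Since $\ell/t>\ell-1$, Lemma 2 gives the claim. ∎

### C. Proof of Theorem 2

The margin holds as for the detector, and $Q$ is non-empty. Put $g_i=\operatorname{dist}(p_i,\operatorname{conv}\{p_j:j<i\})$. This sequence is non-increasing, with $g_1=\infty$. Let $m$ be the last index with $g_m\ge2t$. We show by induction that
$$\operatorname{dist}(p_i,\operatorname{conv}Q)\le2t\qquad(i\le m).\tag{3}$$

We may assume that $p_i$ was deleted. At that moment the other points present were the $p_j$ with $j<i$ and the members of $Q$ with larger index. So $p_i=\sum_j\lambda_jp_j+\zeta$, where $\lambda$ is a probability vector on those points and $\|\zeta\|\le t$. For $i=1$ this proves (3).

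For $i>1$, separation gives a linear functional $w$ of norm one with $w(p_i)-\max_{j<i}w(p_j)=g_i$. Every $p\in P$ is within $g_i$ of $\operatorname{conv}\{p_j:j<i\}$, so $w(p)\le w(p_i)$. Consequently
$$t\ge w(\zeta)=\sum_j\lambda_j\big(w(p_i)-w(p_j)\big)\ge g_i\sum_{j<i}\lambda_j ,$$
and $\sum_{j<i}\lambda_j\le1/2$. Convexity of the distance and the induction hypothesis give $\operatorname{dist}(p_i,\operatorname{conv}Q)\le t+\frac12\cdot2t$. This proves (3). Every point of $P$ is within $2t$ of $\operatorname{conv}\{p_1,\dots,p_m\}$, so the bound $4t$ follows.

*Sharpness.* Let $t=1$ and $2<c<4$. Put $y_0=0$. As long as $g_i:=c-y_{i-1}>1$, put $y_i=c/g_i$. Then $y_1=1$, and $y(c-y)\le c^2/4$ gives $y_i\ge(4/c)y_{i-1}$. The recursion therefore stops at some $m$ with $c-1\le y_m<c$, and $4>g_1>\dots>g_m>1$.

Equip $\mathbb R^{2m+1}$ with the maximum norm, and name its standard basis $n,e_1,\dots,e_m,f_1,\dots,f_m$. Put $\kappa=\min(g_m,4/3)$ and $s_i=\sum_{j\le i}g_je_j$. Let $P$ consist of
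$$b=-16n,\quad v_i=s_i+y_in\ \ (0\le i\le m),\quad v_{m+1}=s_m+cn,\quad u_i=s_i+\kappa f_i\ \ (1\le i\le m).$$

We check that a farthest-first list can begin with $v_0,b,v_1,\dots,v_m$. The point $b$ is farthest from $v_0=0$. Suppose that $b,v_0,\dots,v_{i-1}$ have been listed.

- The $e_i$ coordinate shows that $v_i$ is at distance at least $g_i$ from their hull.
- Each $v_j$ with $j\ge i$ is within $g_i$ of $v_{i-1}$.
- For $u_j$, let $k=\min(j,i-1)$. The segment from $v_k$ to $b$ contains $(1-\omega)s_k$, where $\omega=y_k/(16+y_k)\le1/5$. This point is within $g_i$ of $u_j$.

So $v_i$ is a farthest point.

In the reverse pass, each $u_i$ survives because of its $f_i$ coordinate. The point $v_{m+1}$ is within $1$ of $v_m$ and is deleted. Each $v_i$ with $1\le i\le m$ is deleted because
$$v_i-\tfrac1{g_i}v_{i-1}-\big(1-\tfrac1{g_i}\big)u_i=e_i+n-\big(1-\tfrac1{g_i}\big)\kappa f_i$$
has norm $1$. All survivors thus have non-positive $n$ coordinate, and $v_{m+1}$ is at distance at least $c$ from their hull. ∎

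### D. Proof of Lemma 3

Put $t=xa/(1-xa)$, so that $a+a/t=1/x$. Write $B_i=B\cup\{u_j:j<i\}$, and let $g_i$ be the maximum in (1). The $g_i$ are non-increasing. Let $m\ge0$ be the number of indices with $g_i\ge t$. We show by induction that $\varepsilon(u_i)\le F$ for $i\le m$.

We may assume that $u_i$ was deleted. Let $T=Q\cap\{u_{i+1},\dots,u_n\}$. The other rays present at that test were exactly $B_i\cup T$, so
$$u_i=\sum_{v\in B_i}\lambda_vv+\sum_{v\in T}\lambda_vv+\zeta,\qquad\lambda_v\ge0,\quad\|\zeta\|\le\sigma\le a\,h(u_i).\tag{4}$$
Put
$$\alpha=\sum_{v\in B_i}\frac{\lambda_vh(v)}{h(u_i)},\qquad\alpha'=\sum_{v\in T}\frac{\lambda_vh(v)}{h(u_i)}.$$
Lemma 1 gives $\alpha+\alpha'\le1+a$.

Let $w$ be the normalized residual of the projection of $u_i$ onto $\mathcal C\{B_i\}$. Then $w^Tv\le0$ on that cone, and $w^Tu_i=g_ih(u_i)$. For $v\in T$, the choice of $u_i$ gives $w^Tv\le d(v,B_i)\le g_ih(v)$. Taking the inner product of (4) with $w$ yields $g_i\le g_i\alpha'+a$. Hence $\alpha'\ge1-a/t$, and
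$$\alpha\le a+a/t=1/x .$$
Now $\varepsilon=0$ on $T$, and $\varepsilon\le F$ on $B_i$ by hypothesis and induction. Lemma 1 gives $\varepsilon(u_i)\le a+F/x\le F$, completing the induction.

Finally, every $u\in L$ satisfies $d(u,B_{m+1})\le t\,h(u)$. Apply both inequalities of Lemma 1 to its projection onto $\mathcal C\{B_{m+1}\}$. This gives
$$\varepsilon(u)\le t+(1+t)F=\frac{xa+F}{1-xa}.\qquad∎$$

### E. Proofs of Theorems 3 and 4

*Theorem 3(i).* The background is empty. Lemma 3 with $a=\sigma/\delta$, $x=2$ and $F=2a$ gives $\varepsilon\le4a/(1-2a)$. Since heights are at most $1$, we have $d(r,Q)\le\varepsilon(r)$.

*Theorem 3(ii).* Put
$$a_k=\Big(\frac23\Big)^k\frac\sigma\delta<\frac13,\qquad G_k=\frac{9a_k/2}{1-3a_k}.$$
The $G_k$ decrease with $k$. We prove that $\varepsilon\le G_k$ on $L_k$ by downward induction. All sufficiently high layers are empty, which starts the induction.

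Fix $k$ and write $a=a_k$. A background ray of $L_k$ either belongs to $Q$ or lies in a higher layer. It therefore has $\varepsilon\le G_{k+1}=3a/(1-2a)$. Since $G_{k+1}\ge3a$, Lemma 3 applies with $x=3/2$ and $F=G_{k+1}$. On $L_k$ it gives
$$\varepsilon\le\frac{9a}2\cdot\frac{1-2a/3}{(1-2a)(1-3a/2)}\le G_k ,$$
where the last step uses $(1-2a)(1-3a/2)-(1-2a/3)(1-3a)=a/6+a^2\ge0$.

For $r\in L_k$ we conclude that
$$d(r,Q)\le h(r)G_k\le\frac{h(r)}{(3/2)^k\delta}\cdot\frac{9\sigma/2}{1-3\sigma/\delta}.$$
The first factor is below $3/2$, and it equals $1$ when $h(r)=\delta$.

*Theorem 4.* After tilting, (*B*2) holds with $\delta=6\sigma$. By Theorem 3(ii), an unmoved ray has $d(r,Q)\le13.5\sigma$, and the image $r'$ of a moved ray $r$ has $d(r',Q)\le9\sigma$. The angle $\psi$ between $r$ and $r'$ is $\arcsin\delta-\arcsin h(r)\le\arcsin\delta$. Since $\|r-(\cos\psi)r'\|=\sin\psi\le6\sigma$, we obtain $d(r,Q)\le15\sigma$. ∎

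### F. Proof of Theorem 5

Let $V=\mathbb Z_3\times\mathbb Z_3$, and call the first coordinate the row. For each $(i,j,k)\in\mathbb Z_3^3$ define a *rule* $\rho=(v,\lambda)$. Its head is $v=(i,j)$, and $\lambda$ is the probability vector on $V$ with
$$\lambda_{(i,j+1)}=\tfrac{56}{70},\qquad\lambda_{(i+1,k)}=\tfrac9{70},\qquad\lambda_{(i+1,k+1)}=\tfrac5{70}.$$
Call $U\subseteq V$ *free* if it does not contain both the head and the whole support of any rule.

*Claim.* For every free $U$ there is $y\in[0,3]^V$ that vanishes on $U$, has maximum $711/350$, and satisfies $y_v-\lambda^Ty\le1$ for all $27$ rules.

Any two elements of $\mathbb Z_3$ are consecutive. Hence at most one row contains two or more elements of $U$. The rules are invariant under cyclic shifts of the rows, and under a separate cyclic shift within each row. So we may assume that $U$ is contained in the union of row $2$ and $\{(0,2),(1,2)\}$. Define the rows of $y$ by
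$$y_{(0,\cdot)}=\tfrac{79}{70}\big(\tfrac95,1,0\big),\qquad y_{(1,\cdot)}=\big(\tfrac95,1,0\big),\qquad y_{(2,\cdot)}=(0,0,0).$$
The quantity $y_{(i,j)}-\frac45y_{(i,j+1)}$ is at most $1$ in rows $1$ and $2$, and at most $79/70$ in row $0$. Moreover $9y_{(1,k)}+5y_{(1,k+1)}\ge9$ for each $k$. This proves the claim.

Now take an orthonormal basis of $\mathbb R^{37}$ consisting of a vector $n$, vectors $e_v$ for $v\in V$, and one vector $f_\rho$ for each rule. For $\Lambda>3$ and each rule $\rho=(v,\lambda)$, put
$$p_v=\Lambda e_v,\qquad m_\rho=\sum_u\lambda_up_u,\qquad z_\rho=m_\rho+\Lambda(p_v-m_\rho-n)+3f_\rho .$$
Let $P$ consist of the nine points $p_v$ and the $27$ points $z_\rho$. For a non-empty $Q\subseteq P$, put $U=\{v:p_v\in Q\}$. There are three cases.

1. Some $z_\rho$ is missing from $Q$. Its $f_\rho$ coordinate shows that it is at distance at least $3$ from $\operatorname{conv}Q$.

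2. All $z_\rho$ belong to $Q$, and $U$ contains the head and support of a rule $\rho=(v,\lambda)$. Then
$$(1-1/\Lambda)m_\rho+z_\rho/\Lambda=p_v-n+3f_\rho/\Lambda ,$$
so $p_v$ is within $\sqrt{1+9/\Lambda^2}$ of $\operatorname{conv}(Q\setminus\{p_v\})$.

3. The set $U$ is free. Take $y$ from the claim, $c=1-3/\Lambda$, and $w=n+(c/\Lambda)\sum_vy_ve_v$. Then $w^Tp_v=cy_v$, and
$$w^Tz_\rho=c\lambda^Ty+\Lambda\big(c(y_v-\lambda^Ty)-1\big)\le3+\Lambda(c-1)=0 .$$
So $w^Tq\le0$ on $Q$, and some $p_v$ is at distance at least $711c/(350\|w\|)$ from $\operatorname{conv}Q$. This bound tends to $711/350$ as $\Lambda\to\infty$.

Take $t=1.0005$, so that $2.03\,t<711/350$. For large $\Lambda$, every non-empty $Q\subseteq P$ either has a point at distance less than $t$ from the hull of its other points, or leaves a point of $P$ at distance more than $2.03\,t$ from its hull. There are finitely many subsets and both inequalities are strict. Lemma 2 therefore gives the theorem. ∎

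### G. Proof of Theorem 6

Put $\mu=5\delta/\sigma\le1$ and $s=\tan\tau\le1$. Let $e_0,e_1,e_2,f$ be orthonormal, with indices taken modulo $3$. The six rays are the $e_i$ and the normalizations of
$$z_i=-e_{i+1}+\mu(e_i+sf).$$
We have $\|z_i\|^2=1+\mu^2/\cos^2\tau$, which is at most $3$ and at most $1+\mu^2/\sigma^2$.

The vector $f+\frac{\mu s}2(e_0+e_1+e_2)$ has squared norm at most $7/4$. Its inner product with each $e_i$ and each $z_i$ is at least $\mu s/2$. With its normalization as axis, all heights are at least $\mu s/\sqrt{21}\ge\delta$, so (*B*2) holds.

Let $Q$ be a $\tau$-separated subset. First suppose that it omits the ray of some $z_i$. The vector $-e_{i+1}$ has inner product $1$ with $z_i$ and non-positive inner product with the other five rays. Hence
$$\sin E\ge1/\|z_i\|\ge(1+\mu^2/\sigma^2)^{-1/2}.$$

Second, suppose that $Q$ contains the rays of all three $z_i$. The vector $z_i+e_{i+1}$ makes the angle $\tau$ with $e_i$, so $Q$ cannot contain both $e_i$ and $e_{i+1}$. By symmetry we may assume that $e_0,e_1\notin Q$. Let $w=e_0+\mu e_1-(\mu/s)f$. Its inner products with $z_0,z_1,z_2,e_2$ are $-\mu^2$, $0$, $-1-\mu^2$ and $0$. Also $w^Te_0=1$ and $\|w\|^2=1+\mu^2/\sigma^2$. So the same lower bound on $\sin E$ holds.

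In both cases $E\ge\arctan(\sigma/\mu)=\arctan(\sigma^2/(5\delta))$. ∎
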